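\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TC}{\mathrm{TC}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Prob}{\text{\upshape Pr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Pemp}{\hat P_n}
\newcommand{\dkl}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\hel}[2]{\mathrm{H}^2(#1,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\om}{\omega_{\cA}}
\newcommand{\muA}{\mu_{\cA}}
\newcommand{\Qs}{Q^{\ast}}

\title{A sharp bound on the dependence share of joint upper-tail events}
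\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponent $L$ of a deviation event for $n$ independent draws is the sum of a marginal rate $I$, which sees one conditioned draw, and the total correlation of the conditioned sample.
This paper finds how small $I/L$ can be, uniformly over populations, on a natural class of convex events.
In these events each of $k$ nonnegative statistics has an empirical mean that reaches a threshold, and each threshold is at least $\beta$ times the population mean.
Fix $\beta>1$ and $\alpha>0$, and let $k^4\le L\le\alpha n$.
Then $I\ge(1-o(1))\,L\log\log k/\log k$ as $k\to\infty$, on any measurable space and with no further assumption on the tails of the statistics.
An event built from the hyperplanes of a finite affine space attains the bound, including its leading constant.
The largest fraction of the exponent that can be dependence in this class is therefore $1-(1+o(1))\log\log k/\log k$.
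Sanov's rate has no such guarantee, since it can be a fraction $O(1/\log k)$ of the exponent in the same class.
The bound fails if the margin $\beta>1$ or either restriction on $L$ is removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large deviation theory explains a rare convex event by a change in the law of a single draw.
Let $\Pemp$ be the empirical measure of $n$ independent draws from a population $P$, and condition on $\Pemp\in\cA$.
If $\muA$ is the resulting law of the sample and $\om$ is the law of one of its coordinates, then
\begin{equation}
\label{eq:split}
  \underbrace{-\log\Prob_P(\Pemp\in\cA)}_{\text{exponent }L}
  \;=\; \underbrace{n\,\dkl{\om}{P}}_{\text{marginal rate }I}
  \;+\; \underbrace{\dkl{\muA}{\om^{\otimes n}}}_{\text{dependence }\TC(\cA)}
\end{equation}
The identity goes back to Csisz\'ar \cite{csiszar1984}.
Balsubramani \cite{balsubramani2026} studies the \emph{dependence share} $\TC(\cA)/L$ and relates it to the shape of $\cA$.
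The share equals one on a union of half-spaces when the union and the population have a common transitive symmetry.
For a convex set on an alphabet of $K$ letters, Corollary~4.2 of \cite{balsubramani2026} gives
\begin{equation}
\label{eq:convex}
  \TC(\cA)\le n\,[\dkl{\Qs_n}{P}-\dkl{\Qs}{P}]+K\log(n+1)
\end{equation}
where $\Qs$ minimizes $\dkl{\cdot}{P}$ over $\cA$ and $\Qs_n$ minimizes it over the empirical measures in $\cA$.
Fix a population of full support and a closed convex set with nonempty interior that excludes it.
By \eqref{eq:convex} the share then tends to zero as $n$ grows.

That conclusion is not uniform in the population and the set.
When one draw can supply a sizable part of a threshold, $\Qs$ may assign a letter a fraction of a draw, which no sample can do.
The first term of \eqref{eq:convex} can then be nearly the whole exponent, and on a large alphabet the second term exceeds it.
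This leaves open whether convexity secures any fixed part of the exponent for the marginal rate.

This paper answers the question for joint upper tails.
These are the events on which $k$ nonnegative statistics, such as the losses of $k$ predictors, all reach thresholds that exceed their means by at least a fixed factor.
When the exponent is at least $k^4$ and at most a fixed multiple of $n$,
\begin{equation}
\label{eq:headline}
  I\;\le\;L\;\le\;(1+o(1))\,\frac{\log k}{\log\log k}\;I
  \qquad\text{as }k\to\infty
\end{equation}
for every population on every measurable space (Theorem~\ref{thm:upper}).
The law of one conditioned draw thus determines the exponent up to a factor that does not involve the sample size, the alphabet or the population.

The factor cannot be improved.
In the event of Theorem~\ref{thm:affine} there is one constraint for each hyperplane of a finite affine space.
The sample can meet them all by placing one rare draw and many common draws at the same point.
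Most of the exponent pays for the agreement of these draws on the point, and the law of one draw does not record that agreement.
For fixed large $k$, the example has a bounded alphabet and dependence of order $n$.

The bound \eqref{eq:headline} also separates the marginal rate from Sanov's rate $n\,\dkl{\Qs}{P}$.
On the same class, Sanov's rate can fall short of the exponent by a factor of order $\log k$ (Proposition~\ref{prop:sanov}).
So \eqref{eq:headline} cannot be derived from the fact that $\om$ lies in $\cA$, which is how convexity enters \eqref{eq:convex}.

Section~\ref{sec:setup} defines the class of events.
Section~\ref{sec:general} states the upper bound and explains its mechanism.
Section~\ref{sec:finite} gives the examples, including one for each hypothesis that shows it cannot be dropped.
Section~\ref{sec:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the proofs.

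\section{Setup}
\label{sec:setup}

\subsection{The exponent and the marginal rate}

The draws $Z_1,\ldots,Z_n$ are independent with law $P$ on a measurable space $\cX$.
The event $E_\cA=\{\Pemp\in\cA\}$ always has positive probability, and $\muA=P^{\otimes n}(\cdot\mid E_\cA)$.
The quantities $L$, $I$ and $\TC(\cA)$ are those of \eqref{eq:split}.
The identity needs no convexity, so $I\le L$ for every such event.

Write $\ip{f}{t}=\int f\,dt$.
Integrals of vector-valued functions and inequalities between vectors are read coordinatewise, and a number in such an inequality stands for a constant vector.
Logarithms are natural, and $\log^+x=\max\{\log x,0\}$.
The squared Hellinger distance is $\hel{Q}{Q'}=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.
It is convex in each argument, it is at most $\dkl{Q}{Q'}$, and its square root is a metric.

\subsection{Joint upper tails}

A \emph{joint upper tail with $k$ constraints and margin $\beta$} is a set
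\begin{equation}
\label{eq:class}
  \cA=\{t:\ip{\ell_j}{t}\ge a_j\ \text{ for } j=1,\ldots,k\}
\end{equation}
where each $\ell_j:\cX\to[0,\infty)$ is measurable, $a_j>0$, and $a_j\ge\beta\ip{\ell_j}{P}$.
Such a set is convex, and it excludes $P$ when $\beta>1$.
Constraints may be repeated, so $k$ is an upper bound on their number.

Fix $\alpha>0$ and $\beta>1$.
A configuration $(\cX,P,n,\cA)$ is \emph{$k$-admissible} if $\cA$ is a joint upper tail with $k$ constraints and margin $\beta$, and
\[
  k^4\le L\le\alpha n
\]
The population, the statistics and the thresholds may all depend on $n$.
Throughout,
\[
  R_k:=\frac{\log k}{\log\log k}
\]

\section{Results on a measurable space}
\label{sec:general}

\subsection{A reverse inequality for the marginal rate}

\begin{theorem}[The marginal rate bounds the exponent]
\label{thm:upper}
For every $\alpha>0$ and $\beta>1$ there are $C$ and $k_0$ such that, for $k\ge k_0$, every $k$-admissible configuration satisfies
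\begin{equation}
\label{eq:upper}
  -\log\Prob_P(\Pemp\in\cA)\;\le\;\Bigl(1+C\,\frac{\log\log\log k}{\log\log k}\Bigr)\,R_k\cdot n\,\dkl{\om}{P}
\end{equation}
\end{theorem}

An event with fewer than $k_0$ constraints is covered by the case $k=k_0$.
For every fixed number of constraints and margin $\beta$, the dependence share is therefore bounded away from one once $L$ is large and at most $\alpha n$.
Unions behave differently.
On $K>\beta$ equally likely letters, the union of the half-spaces $\{t_j\ge\beta/K\}$ has marginal rate zero \cite[Proposition~3.4]{balsubramani2026}, although each half-space has margin $\beta$.

\subsection{The mechanism}
\label{sec:mechanism}

To bound $L$ from above is to exhibit a sufficiently probable way into the event.
The proof assembles one from the conditioned law.

Each statistic is split into a coarse part, with values on a finite grid, and a small remainder.
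A sample in the event has a short list of coarse values that accounts for its coarse contribution to every threshold.
This list, called its pattern, divides the event into pieces.
A pattern has a price, which is roughly the negative log-probability that the population supplies it.
The average price is at most $I$, up to a small error.
The remainders concentrate, so for them a change of the law of one draw is enough.

The main step is Lemma~\ref{lem:hellinger}.
If $I\le L/R_k$, it shows that the marginals of the pieces lie within squared Hellinger distance $O(L/(nR_k))$ of $P$ on average.
Their relative entropies from $P$ can be larger than this by a factor of order $R_k$.
The reason for the lemma is that mixing distant piece marginals lowers the relative entropy, while the constraints survive at the price of a few more patterns.
Distant marginals would therefore give a part of the event that is more probable than the event itself.

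The Hellinger bound limits the mass of the spikes, the regions where a piece marginal has density above two.
Amplifying the average spike by a factor $\rho$ then costs $O(\rho\log\rho\cdot L/R_k)$, and it meets every constraint that relies on spikes in more than a fraction $1/\rho$ of the pieces.
A sample of about $\log k/\log\rho$ pieces meets the other constraints, at a price of about $I$ per piece.
The choice $\rho=R_k/(\log R_k)^2$ makes the first cost $o(L)$ and the number of pieces $(1+o(1))R_k$.

\section{Results on a finite alphabet}
\label{sec:finite}

\subsection{The affine event}

For large $k$, let $q$ be the power of two in $[2\log k,\,4\log k)$, and set
\[
  d:=\Bigl\lfloor\frac{\log(k/2)}{\log q}\Bigr\rfloor,\qquad
  \Delta:=\sqrt{\log q},\qquad
  \tau:=\log q+\Delta
\]
Let $N\ge k^4$ be an integer and let $n:=\lceil 2\alpha^{-1}\log k\rceil N$.
Each point $x\in\FF_q^d$ gives a common letter $x$ and a rare letter $x^\ast$, with
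\[
  P(x)=\frac{N}{nq^d},\qquad P(x^\ast)=\frac{e^{-\tau N}}{n}
\]
A null letter $\varnothing$ takes the remaining probability.
Each affine hyperplane $T\subseteq\FF_q^d$ gives a statistic
\[
  \ell_T(x)=\ind\{x\in T\},\qquad \ell_T(x^\ast)=N\,\ind\{x\notin T\},\qquad \ell_T(\varnothing)=0
\]
with threshold $N/n$.
The \emph{affine event} is the joint upper tail of these statistics.
It says that every hyperplane containing the points of all the rare draws also contains at least $N$ common draws.

\begin{theorem}[The affine event]
\label{thm:affine}
Fix $\alpha>0$ and $\beta>1$.
For all large $k$ and every $N\ge k^4$, the affine event is $k$-admissible and has at most $k+1$ letters.
As $k\to\infty$, uniformly in $N$,
\[
  L=(1+o(1))\,N\log k,\qquad I\le(1+o(1))\,N\log\log k
\]
\end{theorem}

The parameters balance two ways of meeting the constraints.
With $r$ affinely independent rare draws, it suffices to put $N$ common draws in their affine span, at a cost of about $(d+1-r)N\log q$.
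Each rare draw after the first saves about $N\log q$ and costs the slightly larger $\tau N$.
So the conditioned sample has about one rare draw, and the exponent is about $(d+1)N\log q$.
Translations spread the marginal evenly over the points, which leaves the marginal rate with little more than the cost of that one draw.

Theorems~\ref{thm:upper} and~\ref{thm:affine}, with \eqref{eq:split}, determine the worst case.

\begin{corollary}[The largest dependence share]
\label{cor:sharp}
Fix $\alpha>0$ and $\beta>1$.
As $k\to\infty$, with suprema over all $k$-admissible configurations,
\[
  \sup\frac{L}{I}=(1+o(1))\,\frac{\log k}{\log\log k},\qquad
  \sup\frac{\TC(\cA)}{L}=1-(1+o(1))\,\frac{\log\log k}{\log k}
\]
\end{corollary}

The leading constant depends on neither $\alpha$ nor $\beta$.
At a fixed large $k$ and with $N\to\infty$, the dependence of the affine event grows linearly in $n$, while $K\log(n+1)$ grows logarithmically.
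The first term of \eqref{eq:convex} therefore cannot be removed.
Nor can it be replaced by $cL$ for a constant $c<1$ that is independent of $k$.

\subsection{The rate of the projection}

On a finite alphabet a convex set contains $\om$, so $n\,\dkl{\Qs}{P}\le I\le L$.
The first of these three quantities does not satisfy \eqref{eq:upper}.

\begin{proposition}[Sanov's rate loses more]
\label{prop:sanov}
Fix $\alpha>0$ and $\beta>1$.
For all large $k$ there is a $k$-admissible configuration on a finite alphabet, with statistics valued in $\{0,1\}$ and thresholds $1/n$, such that
\[
  L\ge\tfrac13\lfloor\log_2k\rfloor\cdot n\,\dkl{\Qs}{P}
\]
\end{proposition}

No draw in this example supplies more than a whole threshold, so truncating the statistics at that level does not change the projection.

\subsection{The three hypotheses}

\begin{proposition}[No hypothesis can be dropped]
\label{prop:needed}
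The following joint upper tails exist on finite alphabets.
\begin{enumerate}
  \item[(i)] For every $n\ge2$, one with two constraints and margin $1$ that has $I=0$ and $(n-1)\log2\le L\le n$.
  \item[(ii)] For every $\beta>1$, ones with two constraints, margin $\beta$ and $n=2$ that have $I=2\log\beta$ and arbitrarily large $L$.
  \item[(iii)] For every $\beta>1$, every power of two $k\ge2$ and every $n\ge2$, one with $k$ constraints and margin $\beta$ that has $L=\log k+O(1)$ and $I=O(1)$, with constants depending only on $\beta$.
\end{enumerate}
\end{proposition}

The three parts show that Theorem~\ref{thm:upper} fails without $\beta>1$, without the upper restriction on $L$, and without the lower one.
The power four in the lower restriction has not been optimized.

\section{Relation to existing results}
\label{sec:related}

\paragraph{The split and the share.}
The dependence share, the bound \eqref{eq:convex}, and the use of symmetry to compute a marginal rate from the masses of orbits are taken from \cite{balsubramani2026}.
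Theorem~3.5 there expresses the dependence of a partitioned event through the Jensen--Shannon divergence of the marginals of its pieces.
Lemma~\ref{lem:hellinger} uses such a divergence in the other direction, as a saving that the convexity of the event makes available.
The inequality $I\le L$ is also the entropic form of Chang's inequality \cite{impagliazzo2014}, and Theorem~\ref{thm:upper} reverses it on joint upper tails.

\paragraph{One constraint.}
Keller and Klein \cite{keller2019} prove that a half-space of probability $p\le1/2$ in the uniform Boolean cube has level-one Fourier weight of order $p^2\log(1/p)$.
In the present terms, the relative entropies of its conditioned coordinates sum to a constant fraction of the exponent.
Proposition~4.4 of \cite{balsubramani2026} gives the limiting share of a half-space in the Gaussian regime, and \cite{defensive2026} studies the total correlation of Gaussian half-spaces in connection with importance sampling.
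For one sum of arbitrary independent and identically distributed variables, Hahn and Klass \cite{hahn1997} determine the exponent within a factor two and an additive constant, by a truncated exponential bound.
These results need no margin, and they concern a single constraint.
Corollary~\ref{cor:sharp} concerns the growth of the loss with the number of constraints.

\paragraph{Large draws and mixtures of products.}
The competition between a few large summands and a collective shift is classical for heavy-tailed sums; see \cite{berger2023} and its references.
The coarse and small parts of Section~\ref{sec:mechanism} follow that division.
Conditioning on a small amount of information to expose product structure is the method of \cite{austin2019} for Gibbs measures and of \cite{kozma2023} for lower tails.

\paragraph{Covering problems.}
When all contributing letters are very rare, the exponent of \eqref{eq:class} is approximately the value of a covering integer program, and Sanov's rate is approximately that of its linear relaxation.
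The logarithmic bound on the gap between integral and fractional covers is due to Lov\'asz \cite{lovasz1975}.
Proposition~\ref{prop:sanov} is the standard gap example over $\FF_2^d$ \cite[Chapter~13]{vazirani2001}, written as a deviation event.
The rare letters of the affine event are an affine version of that example.
On their own they create little dependence, because the marginal records how many rare draws were needed.
The common letters let the sample replace all but one of those draws by an agreement that the marginal does not see.
The sampling of pieces in the proof of Theorem~\ref{thm:upper} is randomized rounding in the sense of Raghavan and Thompson \cite{raghavan1987}, applied to whole patterns of the conditioned sample.

\begin{thebibliography}{99}

\bibitem{austin2019}
Tim Austin.
\newblock The structure of low-complexity Gibbs measures on product spaces.
\newblock \emph{The Annals of Probability}, 47(6):4002--4023, 2019.

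\bibitem{balsubramani2026}
Akshay Balsubramani.
\newblock An information identity reveals the geometry of deviation events.
\newblock arXiv:2609.38159, 2026.

\bibitem{berger2023}
Quentin Berger, Matthias Birkner, and Linglong Yuan.
\newblock Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon.
\newblock arXiv:2303.12505, 2023.

\bibitem{csiszar1984}
Imre Csisz\'ar.
\newblock Sanov property, generalized $I$-projection and a conditional limit theorem.
\newblock \emph{The Annals of Probability}, 12(3):768--793, 1984.

\bibitem{defensive2026}
\emph{Defensive nonparametric importance sampling for rare event estimation in high dimension}.
\newblock arXiv:2612.24016, 2026.

\bibitem{hahn1997}
Marjorie G. Hahn and Michael J. Klass.
\newblock Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound.
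\newblock \emph{The Annals of Probability}, 25(3):1451--1470, 1997.

\bibitem{impagliazzo2014}
Russell Impagliazzo, Cristopher Moore, and Alexander Russell.
\newblock An entropic proof of Chang's inequality.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 28(1):173--176, 2014.

\bibitem{keller2019}
Nathan Keller and Ohad Klein.
\newblock Biased halfspaces, noise sensitivity, and local Chernoff inequalities.
\newblock \emph{Discrete Analysis}, 2019. arXiv:1710.07429.

\bibitem{kozma2023}
Gady Kozma and Wojciech Samotij.
\newblock Lower tails via relative entropy.
\newblock \emph{The Annals of Probability}, 51(2), 2023. arXiv:2104.04850.

\bibitem{lovasz1975}
L\'aszl\'o Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
\newblock \emph{Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem{raghavan1987}
Prabhakar Raghavan and Clark D. Thompson.
\newblock Randomized rounding: a technique for provably good algorithms and algorithmic proofs.
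\newblock \emph{Combinatorica}, 7(4):365--374, 1987.

\bibitem{vazirani2001}
Vijay V. Vazirani.
\newblock \emph{Approximation Algorithms}.
\newblock Springer, 2001.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:general}}

Fix a $k$-admissible configuration and write $R=R_k$.
In this subsection $k$ is large in terms of $\alpha$ and $\beta$, and $C$ denotes constants that depend only on $\alpha$ and $\beta$.
Theorem~\ref{thm:upper} is immediate when $I>L/R$, so assume throughout that
\begin{equation}
\label{eq:standing}
  I\le L/R
\end{equation}

Set $\kappa:=1-1/\beta$ and $m:=\lceil12kR^3\rceil$.
Define $f,v,g:\cX\to\mathbb{R}^k$ by
\[
  f_j:=\min\Bigl\{\frac{\ell_j}{na_j},\,1\Bigr\},\qquad
  v_j:=\frac{\lfloor mf_j\rfloor}{m},\qquad
  g_j:=f_j-v_j\in[0,1/m)
\]
Because the statistics are nonnegative, $E_\cA=\{\sum_if(Z_i)\ge1\}$.
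The margin gives $n\ip{f}{P}\le1/\beta$.

Let $\cV$ be the set of nonzero vectors $\nu$ with $P(v=\nu)>0$.
With $B:=(m+1)^k$, it satisfies $|\cV|+1\le B$.
A \emph{pattern} $\theta$ is a finite multiset of elements of $\cV$.
Its size is $|\theta|$, and its supply and price are
\[
  V(\theta):=\sum_{\nu\in\theta}\nu,\qquad
  c(\theta):=\sum_{\nu\in\theta}\log^+\frac{1}{nP(v=\nu)}
\]
Patterns are added by adding multiplicities, so size, supply and price are additive.
Since $km\log B=O(k^3R^3\log k)$ and $L\ge k^4$,
\begin{equation}
\label{eq:small}
  1+km\log B\le L/R^2
\end{equation}

\begin{lemma}[The pieces]
\label{lem:pieces}
There is a random pattern $\Theta$ of size at most $km$, taking finitely many values $\theta$ with probabilities $w_\theta>0$, and there are distributions $\omega_\theta$ with $\EV\,\omega_\Theta=\om$, such that
\begin{enumerate}
  \item[(i)] $V(\theta)+n\ip{g}{\omega_\theta}\ge1$ for every value $\theta$;
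  \item[(ii)] $n\,\dkl{\omega_\theta}{P}\le L+\log(1/w_\theta)$ for every value $\theta$, and $\EV\log(1/w_\Theta)\le L/R^2$;
  \item[(iii)] $\EV\,c(\Theta)\le I+L/R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the sample from $\muA$; almost surely every $v(Z_i)$ lies in $\cV\cup\{0\}$.
List these $n$ vectors in lexicographic order.
For each $j$, mark the first $m$ entries whose $j$th coordinate is positive, or all such entries if there are fewer.
Let $\Theta$ consist of the entries marked at least once.
Then $|\Theta|\le km$ and
\[
  V_j(\Theta)\ge\min\Bigl\{1,\ \sum_iv_j(Z_i)\Bigr\}
\]
for every $j$.
Hence $V(\Theta)+\sum_ig(Z_i)\ge1$.

The pattern is a function of the finitely many numbers $\Pemp(v=\nu)$.
So $E_\cA\cap\{\Theta=\theta\}$ is itself a deviation event, of probability $w_\theta e^{-L}$.
Let $\omega_\theta$ be its conditioned marginal.
Then $\EV\,\omega_\Theta=\om$, and taking conditional expectations in the last inequality gives (i).
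Equation~\eqref{eq:split} for this event gives the first part of (ii).
There are at most $B^{km}$ patterns of size at most $km$, so the entropy of $\Theta$ is at most $km\log B$, and \eqref{eq:small} gives the second part.

For (iii), let $\psi$ equal $\log^+\bigl(1/(BnP(v=\nu))\bigr)$ on $\{v=\nu\}$ for each $\nu\in\cV$, and zero elsewhere.
The Donsker--Varadhan inequality gives
\[
  n\ip{\psi}{\om}\le I+n\log\ip{e^\psi}{P}\le I+n\ip{e^\psi-1}{P}\le I+|\cV|/B\le I+1
\]
Also $c(\Theta)\le\sum_i\psi(Z_i)+km\log B$.
Take expectations and apply \eqref{eq:small}.
\end{proof}

The next lemma turns a pattern and a law for the other draws into a lower bound on the probability of the event.

\begin{lemma}[Planting]
\label{lem:plant}
Let $\theta$ be any pattern with $|\theta|\le2Rkm$, and let $Q$ be a distribution with $V(\theta)+n\ip{g}{Q}\ge1+1/R$.
Then
\[
  L\le c(\theta)+(1+1/R)\,n\,\dkl{Q}{P}+2L/R
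\]
\end{lemma}

\begin{proof}
Put $s=|\theta|$ and $b=1-V(\theta)$.
Since $s=O(k^2R^4)$ and $n\ge k^4/\alpha$, the ratio $s/n$ is at most $1/(4R)$.
Let $F\subseteq\cX^{n-s}$ be the set where $\sum_{i=1}^{n-s}g(z_i)\ge b$.

The $j$th of these inequalities is automatic if $b_j\le0$.
Otherwise $0<b_j\le1$, and under $Q^{\otimes(n-s)}$ its left side has mean
\[
  M_j\ge\Bigl(1-\frac1{4R}\Bigr)\Bigl(b_j+\frac1R\Bigr)\ge b_j+\frac1{2R}
\]
and variance at most $M_j/m$.
The function $M\mapsto M/(M-b_j)^2$ decreases for $M>b_j$.
By Chebyshev's inequality the $j$th inequality therefore fails with probability at most $6R^2/m\le1/(2kR)$.
Thus $Q^{\otimes(n-s)}(F)\ge1-1/(2R)$.
The data processing inequality for the indicator of $F$ gives
$n\,\dkl{Q}{P}\ge-Q^{\otimes(n-s)}(F)\log P^{\otimes(n-s)}(F)-\log2$, and so
\begin{equation}
\label{eq:bulk}
  -\log P^{\otimes(n-s)}(F)\le(1+1/R)\,\bigl(n\,\dkl{Q}{P}+\log2\bigr)
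\end{equation}

List the elements of $\theta$ as $\nu_1,\ldots,\nu_s$, and draw a sample from $P^{\otimes n}$.
Let $Y$ count the tuples $(i_1,\ldots,i_s)$ of distinct indices for which $v(Z_{i_t})=\nu_t$ for all $t$ and the other $n-s$ draws lie in $F$.
There are at least $(n/2)^s$ tuples of distinct indices, so
\begin{equation}
\label{eq:count-low}
  \EV\,Y\ge2^{-s}e^{-c(\theta)}\,P^{\otimes(n-s)}(F)
\end{equation}
If $Y>0$ then $E_\cA$ occurs.
Also $Y\le U^s$, where $U$ is the number of draws with $v\ne0$.
The variable $U$ is binomial with mean at most $\sum_jmn\ip{f_j}{P}\le km$, so $\EV\,e^U\le e^{2km}$.
The inequality $x\le e^x$ gives $U^s\le(sR)^se^{U/R}$, with $0^0=1$.
By H\"older's inequality,
\begin{equation}
\label{eq:count-high}
  \EV\,Y\le(sR)^s\,\EV\bigl[\ind_{E_\cA}e^{U/R}\bigr]\le(sR)^s\,e^{-(1-1/R)L}\,e^{2km}
\end{equation}
Combining \eqref{eq:bulk}, \eqref{eq:count-low} and \eqref{eq:count-high},
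\[
  (1-1/R)\,L\le c(\theta)+(1+1/R)\,n\,\dkl{Q}{P}+s\log(2sR)+2km+2
\]
The last three terms are $O(k^2R^4\log k)$, which is at most $L/R$.
\end{proof}

The laws to be planted are obtained by adding density to $P$.
Let $\varphi(x):=(1+x)\log(1+x)-x$ for $x\ge-1$.
This function is convex and nonnegative, and $\dkl{Q}{P}=\ip{\varphi(dQ/dP-1)}{P}$.
From $\varphi(x)=x^2\int_0^1(1-s)(1+sx)^{-1}ds$ and $\log(1+x)\le x$, for $x\ge0$ and $t\ge1$,
\begin{equation}
\label{eq:phi}
  \varphi(tx)\le t^2\varphi(x),\qquad \varphi(x)\le x^2/2,\qquad \varphi(x)\le x\log(1+x)
\end{equation}
For a function $u\ge0$ with $\ip{u}{P}\le1$, let $P_u$ be the distribution with density $(1+u)/(1+\ip{u}{P})$ with respect to $P$.

\begin{lemma}[Added density]
\label{lem:boost}
\leavevmode
\begin{enumerate}
  \item[(i)] $\dkl{P_u}{P}\le\ip{\varphi(u)}{P}$ and $\ip{g}{P_u}\ge\frac12\ip{ug}{P}$.
  \item[(ii)] If $Q\ll P$ and a vector $W$ satisfy $W+n\ip{g}{Q}\ge1$, then $u=(dQ/dP-1)_+$ satisfies $W+n\ip{ug}{P}\ge\kappa$.
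\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $z=\ip{u}{P}$, direct computation gives $\ip{\varphi(u)}{P}=(1+z)\dkl{P_u}{P}+\varphi(z)$.
The density of $P_u$ is at least $u/2$.
(ii) The bound $dQ/dP\le1+u$ gives $n\ip{g}{Q}\le n\ip{g}{P}+n\ip{ug}{P}\le1/\beta+n\ip{ug}{P}$.
\end{proof}

\begin{lemma}[The pieces are close to the population]
\label{lem:hellinger}
The distributions of Lemma~\ref{lem:pieces} satisfy
\[
  n\,\EV\,\hel{\omega_\Theta}{P}\le CL/R
\]
\end{lemma}

\begin{proof}
Write $h_\theta=d\omega_\theta/dP$ and $h=d\om/dP=\EV\,h_\Theta$.
Norms are those of $L^1(P)$.

\emph{Step 1: a bounded number of pieces whose average is near $P$.}
By Lemma~\ref{lem:pieces}(ii) and $L\le\alpha n$, the mean of $\dkl{\omega_\Theta}{P}$ is at most $2\alpha$.
For $t>e$, the bound $\varphi(x-1)\ge x(\log t-1)$ for $x>t$ gives
\[
  \EV\,\|h_\Theta\ind\{h_\Theta>t\}\|\le\frac{2\alpha}{\log t-1}
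\]
The remaining part satisfies $\ip{h_\theta^2\ind\{h_\theta\le t\}}{P}\le t$.
By Pinsker's inequality and \eqref{eq:standing}, $\|h-1\|\le\sqrt{2\alpha/R}$.
Let $\Theta_1,\ldots,\Theta_{r_0}$ be independent copies of $\Theta$.
Bounding the fluctuation of the parts below $t$ by their variance,
\[
  \EV\,\Bigl\|\frac1{r_0}\sum_{i=1}^{r_0}h_{\Theta_i}-1\Bigr\|
  \le\sqrt{\frac{t}{r_0}}+\frac{4\alpha}{\log t-1}+\sqrt{\frac{2\alpha}{R}}
\]
Choose $t$ and then $r_0\ge2$, depending only on $\alpha$ and $\beta$, so that the right side is at most $\kappa/16$ for large $k$.

Apply Markov's inequality, at four times the mean, to this norm, to $\sum_ic(\Theta_i)$ and to $r_0^{-1}\sum_i\log(1/w_{\Theta_i})$.
Some outcome satisfies all three bounds.
For that outcome let $\theta_0=\sum_i\Theta_i$ and $Q_0=r_0^{-1}\sum_i\omega_{\Theta_i}$.
Lemma~\ref{lem:pieces}, \eqref{eq:standing} and the convexity of relative entropy give
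\begin{equation}
\label{eq:anchor}
\begin{gathered}
  \|dQ_0/dP-1\|\le\kappa/4,\qquad c(\theta_0)\le CL/R,\\
  n\,\dkl{Q_0}{P}\le L+4L/R^2,\qquad V(\theta_0)/r_0+n\ip{g}{Q_0}\ge1
\end{gathered}
\end{equation}

\emph{Step 2: planting the mixture with one more piece.}
Let $\gamma=\kappa/8$ and $A=4/\kappa$.
For each value $\theta$ of $\Theta$, set
\[
  Q_\theta:=(1-\gamma)Q_0+\gamma\,\omega_\theta,\qquad
  W:=(1-\gamma)V(\theta_0)/r_0+\gamma V(\theta),\qquad
  u:=(dQ_\theta/dP-1)_+
\]
Then $W+n\ip{g}{Q_\theta}\ge1$ and $0\le2W\le V(\theta_0+\theta)$.
Moreover $\ip{u}{P}=\frac12\|dQ_\theta/dP-1\|\le\kappa/8+\gamma=1/A$, so $P_{Au}$ is defined.
Lemma~\ref{lem:boost} and \eqref{eq:phi} give
\[
  AW+n\ip{g}{P_{Au}}\ge\tfrac A2\bigl(W+n\ip{ug}{P}\bigr)\ge2,\qquad
  \dkl{P_{Au}}{P}\le A^2\,\dkl{Q_\theta}{P}
\]
Let $Q'=(1-1/R)Q_\theta+P_{Au}/R$.
Since $R\ge A$ for large $k$,
\[
  V(\theta_0+\theta)+n\ip{g}{Q'}\ge(1-1/R+A/R)\,W+n\ip{g}{Q'}\ge1+1/R
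\]
By convexity $\dkl{Q'}{P}\le(1+A^2/R)\dkl{Q_\theta}{P}$.
The pattern $\theta_0+\theta$ has size at most $(r_0+1)km\le2Rkm$, so Lemma~\ref{lem:plant} applies to it and $Q'$.
Averaging the result over $\theta$, with Lemma~\ref{lem:pieces}(iii), \eqref{eq:standing} and \eqref{eq:anchor},
\begin{equation}
\label{eq:no-saving}
  L\le(1+C/R)\,n\,\EV\,\dkl{Q_\Theta}{P}+CL/R
\end{equation}

\emph{Step 3: the saving from mixing.}
The relative entropy of a mixture satisfies
\begin{align*}
  (1-\gamma)\dkl{Q_0}{P}+\gamma\dkl{\omega_\theta}{P}-\dkl{Q_\theta}{P}
  &=(1-\gamma)\dkl{Q_0}{Q_\theta}+\gamma\dkl{\omega_\theta}{Q_\theta}\\
  &\ge\gamma\bigl[\hel{Q_0}{Q_\theta}+\hel{\omega_\theta}{Q_\theta}\bigr]
  \ge\tfrac\gamma2\,\hel{\omega_\theta}{Q_0}
\end{align*}
With Lemma~\ref{lem:pieces}(ii) and \eqref{eq:anchor}, this gives
\[
  n\,\EV\,\dkl{Q_\Theta}{P}\le L+4L/R^2-\tfrac\gamma2\,n\,\EV\,\hel{\omega_\Theta}{Q_0}
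\]
Substituting in \eqref{eq:no-saving} yields $n\,\EV\,\hel{\omega_\Theta}{Q_0}\le CL/R$.
By convexity $n\,\hel{\om}{Q_0}\le CL/R$ as well, and $n\,\hel{\om}{P}\le I\le L/R$.
The triangle inequality along $\omega_\Theta$, $Q_0$, $\om$, $P$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Keep the densities $h_\theta$ and $h$ of the preceding proof.
Split the excess $u_\theta:=(h_\theta-1)_+$ into
\[
  u'_\theta:=u_\theta\ind\{u_\theta\le1\},\qquad u''_\theta:=u_\theta\ind\{u_\theta>1\}
\]
and let $\bar u:=\EV\,u''_\Theta$ be the average spike.
For $x\ge0$, $\min\{x^2,x\}\le6(\sqrt{1+x}-1)^2$.
Lemma~\ref{lem:hellinger} therefore gives
\begin{equation}
\label{eq:two-parts}
  n\,\EV\ip{(u'_\Theta)^2}{P}+n\ip{\bar u}{P}\le CL/R
\end{equation}
By Lemmas~\ref{lem:pieces}(i) and~\ref{lem:boost}(ii), every value $\theta$ satisfies
\begin{equation}
\label{eq:excess}
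  V(\theta)+n\ip{u'_\theta g}{P}+n\ip{u''_\theta g}{P}\ge\kappa
\end{equation}
Set
\[
  \rho:=\frac{R}{(\log R)^2},\qquad
  r_1:=\Bigl\lceil\frac{\log k+3R}{\log\rho}\Bigr\rceil,\qquad
  r_2:=\Bigl\lceil\frac{R}{\log R}\Bigr\rceil,\qquad r:=r_1+r_2
\]
Since $\log\rho=\log\log k-O(\log\log\log k)$,
\begin{equation}
\label{eq:r}
  r\le\Bigl(1+C\,\frac{\log\log\log k}{\log\log k}\Bigr)R\le2R
\end{equation}

\emph{Step 1: amplifying the average spike.}
Let $t=8\rho/\kappa$.
Call the constraint $j$ easy if $n\ip{\bar ug_j}{P}\ge\kappa/(2\rho)$, and hard otherwise.
An easy constraint has $n\ip{t\bar ug_j}{P}\ge4$.

To bound the cost of $t\bar u$, note that $\bar u\le h$, and that $h\log h\le2\varphi(h-1)$ where $h>e^2$.
Hence $\bar u\log^+h\le2\bar u+2\varphi(h-1)$, and by \eqref{eq:phi}
\[
  \varphi(t\bar u)\le t\bar u\log(1+th)\le t\bigl[(\log(1+t)+2)\,\bar u+2\varphi(h-1)\bigr]
\]
Now $n\ip{\varphi(h-1)}{P}=I\le L/R$, so \eqref{eq:two-parts} gives
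\begin{equation}
\label{eq:spike-cost}
  n\ip{\varphi(t\bar u)}{P}\le C\rho\log R\cdot\frac LR=\frac{CL}{\log R}
\end{equation}

\emph{Step 2: sampling pieces.}
Say that $\theta$ serves the constraint $j$ if $V_j(\theta)+n\ip{u'_\theta g_j}{P}\ge\kappa/2$.
By \eqref{eq:excess} and Markov's inequality, $\Theta$ fails to serve a given hard constraint with probability at most $1/\rho$.
Draw independent copies $\Theta_1,\ldots,\Theta_r$ of $\Theta$, and put
\[
  \theta^\ast:=\sum_{i=1}^r\Theta_i,\qquad y:=\frac{8}{\kappa r_2}\sum_{i=1}^ru'_{\Theta_i}
\]
Consider three requirements.
\begin{enumerate}
  \item[(a)] Every hard constraint is served by at least $r_2$ of the copies.
  This fails with probability at most $k\,2^r\rho^{-r_1}\le4^Re^{-3R}\le e^{-R}$.
  \item[(b)] $n\ip{y^2}{P}\le L/\log R$.
  By the Cauchy--Schwarz inequality and \eqref{eq:two-parts}, the left side has mean at most $C(r/r_2)^2L/R$.
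  So this fails with probability at most $C(\log R)^3/R$.
  \item[(c)] $c(\theta^\ast)\le(1+1/\log R)\,r\,(I+L/R^2)$.
  By Lemma~\ref{lem:pieces}(iii) and Markov's inequality, this holds with probability at least $1/(1+\log R)$.
\end{enumerate}
For large $k$ the last probability exceeds the sum of the first two.
Fix an outcome that meets all three requirements.

\emph{Step 3: planting.}
Let $u=t\bar u+y$.
For a hard constraint, (a) and $8/(\kappa r_2)\le1$ give
\[
  V_j(\theta^\ast)+n\ip{yg_j}{P}\ge\frac{8}{\kappa r_2}\sum_{i=1}^r\bigl[V_j(\Theta_i)+n\ip{u'_{\Theta_i}g_j}{P}\bigr]\ge4
\]
Together with Step 1 this shows that $V(\theta^\ast)+n\ip{ug}{P}\ge4$ in every coordinate.
By convexity and \eqref{eq:phi}, $\varphi(u)\le2\varphi(t\bar u)+y^2$.
So \eqref{eq:spike-cost} and (b) give $n\ip{\varphi(u)}{P}\le CL/\log R$.
Jensen's inequality then gives $\varphi(\ip{u}{P})\le C\alpha/\log R<\varphi(1)$, so $\ip{u}{P}\le1$ and $P_u$ is defined.
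By Lemma~\ref{lem:boost}(i),
\[
  V(\theta^\ast)+n\ip{g}{P_u}\ge2,\qquad n\,\dkl{P_u}{P}\le CL/\log R
\]
Since $|\theta^\ast|\le rkm\le2Rkm$, Lemma~\ref{lem:plant} applies, and with (c) it yields
\[
  L\le\Bigl(1+\frac1{\log R}\Bigr)\,r\,I+\frac{CL}{\log R}
\]
Moving the last term to the left and using \eqref{eq:r} gives \eqref{eq:upper}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}

In these examples every statistic vanishes at the null letter $\varnothing$, when there is one.
If $P(\varnothing)\ge1/2$, the contribution of that letter to the marginal rate satisfies
\begin{equation}
\label{eq:null}
  n\,\om(\varnothing)\log\frac{\om(\varnothing)}{P(\varnothing)}\le n\log\frac1{P(\varnothing)}\le2n\,(1-P(\varnothing))
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
The choice of $d$ gives $2q^d\le k$ and
\begin{equation}
\label{eq:d}
  \log(k/2)<(d+1)\log q\le\log(k/2)+\log q\le q
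\end{equation}
for large $k$.
There are $2q^d+1\le k+1$ letters and $q(q^d-1)/(q-1)\le k$ hyperplanes.
For large $k$ also $n\ge4N$ and $q^de^{-\tau N}\le1/q$.
Hence $1-P(\varnothing)\le(N+1)/n\le1/2$ and $n\ip{\ell_T}{P}\le2N/q$.
The margin is therefore at least $q/2\ge\beta$.

\emph{A lower bound on the probability.}
Fix a point $x$.
A sample with one draw of $x^\ast$, $N$ draws of $x$ and all other draws null lies in the event.
Using $\binom{n-1}{N}\ge((n-1)/N)^N$ and $P(\varnothing)^n\ge e^{-2(N+1)}$,
\begin{equation}
\label{eq:affine-low}
  e^{-L}\ge n\binom{n-1}{N}\,\frac{e^{-\tau N}}{n}\Bigl(\frac{N}{nq^d}\Bigr)^NP(\varnothing)^n
  \ge q^{-(d+1)N}\,e^{-(\Delta+3)N}
\end{equation}

\emph{A weighted upper bound.}
Let $J$ be the number of rare draws and $M$ the number of common draws.
For an affine subspace $S$, let $M_S$ be the number of common draws in $S$, and put $\lambda_S=(d-\dim S)\log q$.
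The empty set counts as a subspace of dimension $-1$.
By \eqref{eq:d}, $0\le\lambda_S\le q$.

Take a sample in the event, and let $S$ be the affine span of the points of its rare draws, so that $J\ge\dim S+1$.
Suppose first that $S$ is not the whole space.
Every hyperplane containing $S$ then holds at least $N$ common draws.
A point outside $S$ lies in at most a fraction $1/q$ of these hyperplanes.
Indeed the fraction is $1/q$ when $S$ is empty, and it is $(q^{b-1}-1)/(q^b-1)$ when $S$ is nonempty of codimension $b$.
Averaging over the hyperplanes gives $M_S+M/q\ge N$, and hence $\lambda_SM_S+M\ge\lambda_SN$.
The last inequality also holds when $S$ is the whole space, where $\lambda_S=0$.
Adding $JN\log q\ge(\dim S+1)N\log q$ gives
\[
  \lambda_SM_S+M+JN\log q\ge(d+1)N\log q
\]
So on every sample, with a sum over all affine subspaces,
\[
  \ind_{E_\cA}\,e^{M+\Delta NJ}\le q^{-(d+1)N}\sum_S\exp\bigl(2M+\lambda_SM_S+\tau NJ\bigr)
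\]
For fixed $S$ the summand is a product over the draws.
Since $(1+x/n)^n\le e^x$ and $|S|\,q^{-d}e^{\lambda_S}\le1$, its expectation under $P^{\otimes n}$ is at most
\[
  \exp\bigl(e^2N+e^2N\,|S|\,q^{-d}e^{\lambda_S}+q^d\bigr)\le\exp(2e^2N+q^d)
\]
There are at most $(q^d+1)^{d+1}$ subspaces.
As $2e^2<15$ and $N\ge k^4$, for large $k$
\begin{equation}
\label{eq:affine-high}
  \EV_{P^{\otimes n}}\bigl[\ind_{E_\cA}\,e^{M+\Delta NJ}\bigr]\le q^{-(d+1)N}\,e^{15N}
\end{equation}

\emph{The exponent.}
Equations~\eqref{eq:affine-low} and~\eqref{eq:affine-high} give
\[
  (d+1)\log q-15\le L/N\le(d+1)\log q+\Delta+3
\]
By \eqref{eq:d}, $L=(1+o(1))N\log k$.
In particular $k^4\le N\le L\le2N\log k\le\alpha n$ for large $k$, so the configuration is admissible.

\emph{The marginal rate.}
Let $\bar M$ and $\bar J$ be the means of $M$ and $J$ under $\muA$.
Dividing \eqref{eq:affine-high} by \eqref{eq:affine-low} and applying Jensen's inequality gives $\bar M+\Delta N\bar J\le(\Delta+18)N$.
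Thus
\[
  \bar M\le(\Delta+18)N,\qquad \bar J\le1+18/\Delta\le q^d
\]
Translations of $\FF_q^d$, acting on the common and the rare letters together, preserve $P$ and the event.
Hence $\om(x)=\bar M/(nq^d)$ and $\om(x^\ast)=\bar J/(nq^d)$ at every point $x$.
With \eqref{eq:null},
\begin{align*}
  I&\le\bar J\log\frac{\bar Je^{\tau N}}{q^d}+\bar M\log\frac{\bar M}{N}+2(N+1)\\
   &\le N\Bigl[\Bigl(1+\frac{18}{\Delta}\Bigr)(\log q+\Delta)+(\Delta+18)\log(\Delta+18)+3\Bigr]
\end{align*}
Since $\Delta=\sqrt{\log q}$, the bracket is $(1+o(1))\log q=(1+o(1))\log\log k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sanov}]
Let $d=\lfloor\log_2k\rfloor$ and $N=k^4$, and take $n\ge\max\{2dN/\alpha,\,2d\}$.
The letters are the points of $\FF_2^d$, each of probability $e^{-N}/(2^dn)$, and a null letter.
For each nonzero $y\in\FF_2^d$, let $\ell_y(x)\in\{0,1\}$ be the inner product of $x$ and $y$ modulo two, with threshold $1/n$.
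There are at most $k$ constraints, and the margin is $2e^N\ge\beta$ for large $k$.

The event says that the non-null draws span $\FF_2^d$.
It needs at least $d$ such draws, so its probability is at most $\binom nd(e^{-N}/n)^d\le e^{-dN}$.
It contains the samples whose non-null draws are exactly the $d$ standard basis vectors.
Their total probability is at least $(n/2)^d\,(e^{-N}/(2^dn))^d\,P(\varnothing)^n\ge e^{-2dN}$.
So $dN\le L\le2dN$, and the configuration is admissible.

Let $Q$ spread mass $2/n$ uniformly over $\FF_2^d$ and put the rest on the null letter.
Then $\ip{\ell_y}{Q}=1/n$ for every $y\ne0$, so $Q\in\cA$.
Since $Q(\varnothing)<P(\varnothing)$,
\[
  n\,\dkl{\Qs}{P}\le n\,\dkl{Q}{P}\le2(N+\log2)\le3N\le3L/d \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(i) On three letters take $P=(n-1,\,n-1,\,1)/(2n-1)$, with $\ell_1=(1,0,n)$ and $\ell_2=(n-1,n,0)$.
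Their means are $1$ and $n-1$; take these as the thresholds.
Because $\ell_1+\ell_2=n$ at every letter, the event is $\sum_i\ell_1(Z_i)=n$.
The letter counts are then $(n,0,0)$ or $(0,n-1,1)$, with probabilities in the ratio $(n-1):n$.
Averaging them with these weights gives $\om=P$, so $I=0$.
The event has probability $((n-1)/(2n-1))^{n-1}$, so $(n-1)\log2\le L\le(n-1)\log2+1/2\le n$.

(ii) Take the letters $0,\ldots,b$ for an integer $b\ge1$, each of probability $1/(\beta(b+1))$, and a null letter.
Let $\ell_1(x)=x$ and $\ell_2(x)=b-x$, each with threshold $b/2$, which is $\beta$ times its mean.
At $n=2$ the event says that both draws are non-null and that $Z_1+Z_2=b$.
So $\om$ is uniform on $\{0,\ldots,b\}$, which gives $I=2\log\beta$, while $L=2\log\beta+\log(b+1)$.

(iii) Let $k=2^d$.
The letters are the $2(k-1)$ nonconstant affine maps $\xi:\FF_2^d\to\FF_2$, which share probability $1/(\beta n)$ equally, and a null letter.
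For each $y\in\FF_2^d$ let $\ell_y(\xi)=\xi(y)\in\{0,1\}$, with threshold $1/n$.
The margin is $2\beta$, and the event says that the maps drawn have no common zero.

Let $J$ be the number of non-null draws.
On the event their linear parts are linearly dependent.
Given which draws are non-null, each nonempty subset of them has linear parts summing to zero with probability at most $1/(k-1)$.
Hence
\[
  \EV_{P^{\otimes n}}\bigl[\ind_{E_\cA}e^J\bigr]\le\frac{\EV_{P^{\otimes n}}(2e)^J}{k-1}\le\frac{e^5}{k-1}
\]
The event contains the samples with exactly two non-null draws, of the form $\xi$ and $\xi+1$.
Their probability is
\[
  \binom n2\frac{1}{(\beta n)^2}\Bigl(1-\frac1{\beta n}\Bigr)^{n-2}\frac{1}{2(k-1)}\ge\frac{1}{8e\beta^2(k-1)}
\]
These two bounds give $L=\log k+O(1)$ and, by Jensen's inequality, $\bar J:=\EV_{\muA}J=O(1)$.
Invertible affine changes of the variable $y$ preserve $P$ and the event, and they act transitively on the non-null letters.
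So $\om$ is constant on those letters, and \eqref{eq:null} gives $I\le\bar J\log(\beta\bar J)+2=O(1)$.
\end{proof}

\end{document}
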